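# $\mathcal H$-Consistency Bounds Independent of the Number of Classes: Characterization and Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong [2023b] reduced $\mathcal H$-consistency bounds for comp-sum losses to the computation of an error transformation function. For every bounded loss, that function tends to zero as the number of classes grows. Which losses admit a guarantee that does not deteriorate? We give a new transformation for every comp-sum loss, convex or not, that is never smaller than the earlier one. It stays positive, uniformly in the number of classes, for every auxiliary function with negative derivative that satisfies a doubling condition. For convex auxiliary functions with negative derivative, it is the best class-independent transformation up to absolute constants. This yields a necessary and sufficient condition for a class-independent square-root bound. We also prove such a bound for every concave function of the cross-entropy, and find the best universal constant, $0.0734\ldots$. Finally, we remove the completeness assumption for the logistic loss. With scores in an $\ell_r$-ball, $1<r<\infty$, we determine the optimal class-independent exponent. It gives a square-root bound exactly when $r\ge 3/2$.

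## 1 Introduction

A surrogate loss is Bayes-consistent if driving its excess error to zero also drives the excess classification error to zero [Zhang, 2004, Bartlett et al., 2006, Steinwart, 2007]. The $\mathcal H$-consistency bounds of Awasthi et al. [2022a,b] make this implication quantitative for a given hypothesis set. Their dependence on the number of classes $n$ is used to choose between surrogates, and it matters most for large label sets.

Comp-sum losses apply an auxiliary function $\Phi$ to the softmax probability of the correct label. The general bound for this family [Mao et al., 2023b, Theorem 2] becomes vacuous as $n\to\infty$ whenever $\Phi$ is bounded, as it is for many losses designed to resist label noise. When is this a property of the loss, and when is it caused by the analysis?

This paper answers the question for smooth convex $\Phi$ and for large families of non-convex $\Phi$. First, we strengthen the general bound so that it has a limit independent of $n$ (Theorem 2). Second, for convex $\Phi$, we determine the best class-independent bound up to absolute constants (Theorem 3 and Corollary 4). Third, we give a sharp universal bound for concave functions of the cross-entropy (Theorem 6). Fourth, we find the optimal exponent for norm-bounded scores (Theorem 7).

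**Previous work.** Mao et al. [2023a] proved bounds for a parametric family of comp-sum losses, and Mao et al. [2023b] treated general $\Phi$. Mao et al. [2024] showed that the resulting transformation has order $t^2$ for smooth $\Phi$ with positive curvature, when $n$ is fixed. Wang and Scott [2023] gave sufficient conditions for calibration of non-convex gamma-phi losses, again for fixed $n$. Class-independent bounds are known for particular losses, including the logistic loss [Pires and Szepesvári, 2016, Nowak-Vila et al., 2019]. A separate line of work obtains linear bounds by designing other surrogates [Cao et al., 2025, Mohri and Zhong, 2026].

**Structure of this paper.** Section 2 fixes notation and Section 3 recalls the bound to be improved. Sections 4.1 and 4.2 concern complete hypothesis sets, and Section 4.3 concerns bounded ones. All proofs are in the appendices.

## 2 Preliminaries

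Let $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal H$ be a set of functions $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. The prediction $\mathsf h(x)$ maximizes $h(x,\cdot)$, with a fixed rule for ties. The zero-one loss is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$, and $p(x,y)$ is the conditional probability of $y$ given $x$.

For a loss $\ell$, let $\mathcal R_\ell(h)$ be the expected loss and $\mathcal C_\ell(h,x)=\sum_yp(x,y)\ell(h,x,y)$ the conditional error. Their infima over $\mathcal H$ are $\mathcal R^*_\ell(\mathcal H)$ and $\mathcal C^*_\ell(\mathcal H,x)$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$. We abbreviate
$$\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big].$$
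The integrand is the *conditional regret*. A function $\mathcal T\colon[0,1]\to[0,\infty)$ is a *valid transformation* if, for all $h\in\mathcal H$ and all distributions,
$$\mathcal T\big(\mathcal E_{\ell_{0-1}}(h)\big)\le\mathcal E_\ell(h).\tag{1}$$

The set $\mathcal H$ is *symmetric and complete* if $\mathcal H=\{h: h(\cdot,y)\in\mathcal F\text{ for all }y\}$, where $\{f(x):f\in\mathcal F\}=\mathbb R$ for each $x$. For a continuous non-increasing $\Phi\colon(0,1]\to[0,\infty)$, the *comp-sum loss* is
$$\ell^{\rm comp}(h,x,y)=\Phi\bigg(\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}\bigg).$$
We set $\Phi(0)=\Phi(0+)\in[0,\infty]$. A transformation is *class-independent* if it is valid for $\ell^{\rm comp}$ for every $n$ and every symmetric and complete $\mathcal H$.

**Lemma 1** [Awasthi et al., 2022b]. *If every label is predicted at $x$ by some member of $\mathcal H$, then the conditional zero-one regret of $h$ is $\max_yp(x,y)-p(x,\mathsf h(x))$.*

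By Jensen's inequality, a convex $\mathcal T$ is valid as soon as (1) holds for conditional regrets. Conversely, distributions supported on one input show that a valid $\mathcal T$ satisfies this pointwise inequality. This reduction and the use of convex envelopes are standard [Zhang, 2004, Bartlett et al., 2006]. Uniform conditional probabilities show that a valid $\mathcal T$ has $\mathcal T(0)=0$.

## 3 Comparison with previous work

For $t\in[0,1]$, let
$$D_\infty(t)=\Big\{(\pi,\tau_1,\tau_2):\ t\le\pi\le\tfrac{1+t}2,\ \ 0<\tau_2\le\tau_1,\ \ \tau_1+\tau_2\le1\Big\}.$$
Let $D_n(t)$ be the subset on which $2\pi-t\ge\frac1{n-1}$ and $\tau_1\ge\frac1n$, and also $\tau_1+\tau_2=1$ if $n=2$. Here $\pi$ and $\pi-t$ are the conditional probabilities of the best label and the predicted label. Their softmax values are $\tau_2$ and $\tau_1$, respectively. Define
$$G_t(\pi,\tau_1,\tau_2)=\sup_{\mu\in(-\tau_2,\tau_1)}\Big\{\pi\big[\Phi(\tau_2)-\Phi(\tau_1-\mu)\big]+(\pi-t)\big[\Phi(\tau_1)-\Phi(\tau_2+\mu)\big]\Big\}.$$

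After the substitution $P=2\pi-t$, the transformation $\mathcal T^{\rm comp}(t)$ of Mao et al. [2023b] is the infimum of $G_t$ over $D_n(t)$, with $\tau_2=0$ also allowed. Their Theorem 2 shows that it is valid for symmetric and complete $\mathcal H$ when it is convex.

The function $G_t$ measures the gain from moving softmax mass between two labels, and these may hold very little mass. For $n>2$, the choice $\tau_1=\tau_2=1/n$ gives
$$\mathcal T^{\rm comp}(t)\le\Phi(1/n)-\Phi(2/n).\tag{2}$$
This tends to zero for every bounded $\Phi$. (The value $t^2/4$ listed in that paper for $\Phi(u)=(1-u)^2$ is computed at $\mu=t(\tau-1)$, which is infeasible for small $\tau$.)

That theorem also asserts tightness. For $n>2$, the argument uses a softmax vector supported on two labels, which need not attain the infimum. Inequality (2) and Theorem 2(b) below show that tightness fails in general.

## 4 Comp-sum losses

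### 4.1 $\mathcal H$-consistency bounds

We add a second perturbation, which takes a fraction $\epsilon$ of the mass of *every* label and gives it to the best label. Define
$$B_\epsilon(\tau)=\sup_{0<u\le\tau}\big[\Phi((1-\epsilon)u)-\Phi(u)\big],$$
$$Q(\pi,\tau)=\sup_{\epsilon\in[0,1)}\Big\{\pi\big[\Phi(\tau)-\Phi(\tau+\epsilon(1-\tau))\big]-B_\epsilon(\tau)\Big\}.$$
For $n\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal T_n$ be the greatest convex minorant on $[0,1]$ of
$$f_n(t)=\inf_{(\pi,\tau_1,\tau_2)\in D_n(t)}\max\big\{G_t(\pi,\tau_1,\tau_2),\,Q(\pi,\tau_1)\big\}.$$

**Theorem 2 (class-independent $\mathcal H$-consistency bound for comp-sum losses).**

(a) *Let $\mathcal H$ be symmetric and complete. For every $\Phi$, every $h\in\mathcal H$ and every distribution,*
$$\mathcal T_\infty\big(\mathcal E_{\ell_{0-1}}(h)\big)\le\mathcal T_n\big(\mathcal E_{\ell_{0-1}}(h)\big)\le\mathcal E_{\ell^{\rm comp}}(h).$$
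*Moreover, $\mathcal T_n\ge\mathcal T^{\rm comp}$ whenever $\mathcal T^{\rm comp}$ is convex.*

(b) *Suppose that $\Phi$ is differentiable on $(0,1)$ with $\Phi'<0$, and that $\sup_{0<u\le 1}[\Phi(u/2)-\Phi(u)]<\infty$. Then $\mathcal T_\infty(t)>0$ for all $t>0$.*

(c) *Suppose that $\Phi$ is convex and differentiable on $(0,1)$ with $\Phi'<0$. Then every convex class-independent transformation $\mathcal T$ satisfies $\mathcal T(t/64)\le\mathcal T_\infty(t)$ for all $t\in[0,1]$.*

Parts (a) and (b) do not require convexity of $\Phi$. The doubling condition in (b) holds if $\Phi$ is bounded. It also holds if $u|\Phi'(u)|$ is bounded.

For convex $\Phi$, the best bound can be read from $\Phi$ and $\Phi'$. For $a\in(0,1)$, let
$$K(a)=\sup_{0<u\le a}u|\Phi'(u)|,\qquad \Pi(a)=\min\Big\{1,\frac{K(a)}{|\Phi'(a)|}\Big\}.$$
With the conventions $\Pi(1)=1$ and $\Phi'(a)/\Phi'(0)=0$, define
$$\omega(t)=\inf\Big\{\Phi(b)-\Phi(a):\ 0\le b<a\le1,\ \ a+b\le1,\ \ \Pi(a)\Big(1-\frac{\Phi'(a)}{\Phi'(b)}\Big)\ge t\Big\}.$$

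**Theorem 3 (characterization of the best class-independent transformation).** *Let $\Phi$ be as in Theorem 2(c). For all $t\in(0,1/4]$,*
$$\frac t{11}\,\omega\Big(\frac t{32}\Big)\le\mathcal T_\infty(t)\le t\,\omega(4t).$$
*The upper bound holds for every convex class-independent transformation.*

**Corollary 4 (criterion for a square-root bound).** *Let $\Phi$ be convex and twice continuously differentiable on $(0,1)$ with $\Phi'<0$. Then $t\mapsto ct^2$ is class-independent for some $c>0$ if and only if*
$$\limsup_{u\to0}\ \Pi(u)\,\frac{\Phi''(u)}{\Phi'(u)^2}<\infty .$$

Smoothness and convexity alone do not give a class-independent bound.

**Proposition 5 (a loss with no class-independent bound).** *For each $\delta\in(0,1/2]$, there is a smooth $\rho$ with $\rho'>0$ and $|\rho''|\le\delta\rho'$ such that $\Phi(u)=\rho(-\log u)$ is convex and every convex class-independent transformation vanishes on $[0,1/8]$.*

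The proofs are in Appendix A.

### 4.2 Concave functions of the cross-entropy

Many robust losses damp large values of the cross-entropy, so that $\Phi(u)=\rho(-\log u)$ with $\rho$ concave. Such a $\Phi$ may be non-convex, non-differentiable and constant near zero. Let $c_0=0.2938\ldots$ be the unique positive solution of
$$(1+c)^{1+c}=2c^c .$$

**Theorem 6 (sharp universal bound).** *Let $\Phi(u)=\rho(-\log u)$, where $\rho\colon[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing. Let $\kappa$ be the left derivative of $\rho$ at $\log2$, and assume $\kappa>0$.*

(a) *For every $n$, every symmetric and complete $\mathcal H$, every $h\in\mathcal H$ and every distribution,*
$$\frac{c_0\kappa}4\,\mathcal E_{\ell_{0-1}}(h)^2\le\mathcal E_{\ell^{\rm comp}}(h).$$

(b) *Statement (a) becomes false if $c_0$ is replaced by any larger absolute constant.*

(c) *If $\Phi$ is also convex, then $t\mapsto\frac12\int_0^t\big[\Phi(\frac{1-\theta}2)-\Phi(\frac{1+\theta}2)\big]\,d\theta$ is class-independent.*

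The proof is in Appendix B. For the logistic loss, (c) returns the known transformation $\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. By Proposition 5, concavity cannot be relaxed to $\rho''\le\delta\rho'$ for any $\delta>0$.

**Examples.** Table 1 compares the bounds. Its middle column follows from (2). In the right column, the first four entries follow from Theorem 6(a) and the last from Corollary 4. The first row is the truncated loss of Zhang and Sabuncu [2018], for which $\mathcal T^{\rm comp}$ vanishes identically once $n\ge 2/k$.

Table 1: Transformations for $q>0$, $0<k\le1/2$ and $\gamma\ge1$.

| $\Phi(u)$ | $\mathcal T^{\rm comp}(t)$ | Class-independent transformation |
|---|---|---|
| $(1-\max\{u,k\}^q)/q$ | $0$ for $n\ge2/k$ | $c_02^{-q}t^2/4$ |
| $-\log\max\{u,k\}$ | $0$ for $n\ge2/k$ | $c_0t^2/4$ |
| $(1-u^q)/q$ | $O(n^{-q})$ | $c_02^{-q}t^2/4$ |
| $\log(1-\log u)$ | $O(1/\log n)$ | $c_0t^2/(4+4\log2)$ |
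| $(1-u)^\gamma$ | $O(1/n)$ | $c_\gamma t^2$ with $c_\gamma>0$ |

### 4.3 Extension to non-complete/bounded hypothesis sets

Fix $1<r<\infty$ and $\Lambda>0$. Call $\overline{\mathcal H}$ *$\ell_r$-bounded* if, for each $x$, the set $\{h(x,\cdot):h\in\overline{\mathcal H}\}$ is the centered $\ell_r$-ball of some finite radius $\Lambda(x)\ge\Lambda$. An example is the set of linear models $w_y\cdot x+b_y$ with $\sum_y\|w_y\|_2^r\le W^r$ and $\|b\|_r\le\Lambda$. For $r=2$, this is a Frobenius norm constraint on the weights.

On a ball of radius $\Lambda$, all softmax values are at most $e^{2\Lambda}/n$. The regrets of a bounded loss therefore tend to zero as $n$ grows, and no class-independent bound is possible for such a loss. The logistic loss $\ell_{\log}$, given by $\Phi=-\log$, behaves differently.

**Theorem 7 ($\overline{\mathcal H}$-consistency bound for the logistic loss).** *Let $\alpha=\max\big\{2,\frac{2r-1}{2r-2}\big\}$. For every $n$, every $\ell_r$-bounded $\overline{\mathcal H}$, every $h\in\overline{\mathcal H}$ and every distribution,*
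$$\frac{\min\{1,\ \Lambda(8r)^{1-\alpha}\}}{2\alpha}\ \mathcal E_{\ell_{0-1}}(h)^\alpha\le\mathcal E_{\ell_{\log}}(h).$$
*No such inequality holds with an exponent smaller than $\alpha$ and a positive constant independent of $n$.*

Thus, for $1<r<\infty$, a square-root bound uniform in $n$ holds exactly when $r\ge3/2$. The proof is in Appendix C. These hypothesis sets differ from the coordinatewise bounded ones of Mao et al. [2023b], which correspond to $r=\infty$ and are not treated here.

## 5 Discussion

The dependence of $\mathcal T^{\rm comp}$ on $n$ is not a reliable basis for ranking surrogates. Every loss in Table 1 has a class-independent square-root bound, as the logistic loss does. On the other hand, Proposition 5 and Theorem 7 show that the loss or the norm constraint can create a real dependence on $n$.

Our results have three limits. Optimality for an individual loss is proved only for convex $\Phi$, and only up to constants; Theorem 6(b) is a worst-case statement over a family. For fixed $n$, better bounds may exist. Finally, the minimizability gaps enter exactly as they do in earlier work.

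## 6 Conclusion

One additional perturbation turns the general bound for comp-sum losses into a class-independent one, which is optimal up to constants for smooth convex auxiliary functions. We also obtained the best universal constant for concave functions of the cross-entropy and the best exponent for $\ell_r$-bounded scores. A characterization for each individual non-convex auxiliary function remains open.

## References

- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. $\mathcal H$-consistency bounds for surrogate loss minimizers. ICML, 2022a.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Multi-class $\mathcal H$-consistency bounds. NeurIPS, 2022b.
- H. Bao, A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. JASA, 2006.
- Y. Cao, H. Bao, L. Feng, B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.
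- D. Hunter, K. Lange. A tutorial on MM algorithms. The American Statistician, 2004.
- A. Mao, M. Mohri, Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. ICML, 2023a.
- A. Mao, M. Mohri, Y. Zhong. $\mathcal H$-consistency bounds: characterization and extensions. NeurIPS, 2023b.
- A. Mao, M. Mohri, Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.
- M. Mohri, Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- A. Nowak-Vila, F. Bach, A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
- B. Á. Pires, C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.
- I. Steinwart. How to compare different loss functions and their risks. Constructive Approximation, 2007.
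- Y. Wang, C. Scott. On classification-calibration of gamma-phi losses. arXiv:2302.07321, 2023.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. JMLR, 2004.
- Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

## A Proofs for comp-sum losses

Let $\Delta$ be the probability simplex, and write $C_p(s)=\sum_lp_l\Phi(s_l)$. For a symmetric and complete hypothesis set, the softmax vectors at a given input fill the relative interior of $\Delta$.

### A.1 Validity and positivity (Theorem 2(a) and (b))

*Proof of (a).* Fix an input with conditional probabilities $p$, softmax vector $s$ and predicted label $j$. Suppose that some $i\ne j$ maximizes $p$. Put $\pi=p_i$, $t=p_i-p_j$, $\tau_1=s_j$ and $\tau_2=s_i$. Since $1\le(n-1)p_i+p_j$, we have $(\pi,\tau_1,\tau_2)\in D_n(t)$.

Replacing $(s_i,s_j)$ by $(\tau_1-\mu,\tau_2+\mu)$ shows that the conditional regret is at least $G_t(\pi,\tau_1,\tau_2)$. This is the perturbation of Mao et al. [2023b].

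Now let $\tilde s$ be $s$ with coordinates $i$ and $j$ exchanged. Then $C_p(s)-C_p(\tilde s)=t[\Phi(\tau_2)-\Phi(\tau_1)]\ge0$. Pass from $\tilde s$ to $(1-\epsilon)\tilde s+\epsilon e_i$. The loss of label $i$ decreases by $\Phi(\tau_1)-\Phi(\tau_1+\epsilon(1-\tau_1))$. Every other coordinate of $\tilde s$ is at most $\tau_1$, so its loss increases by at most $B_\epsilon(\tau_1)$. The regret is therefore also at least $Q(\pi,\tau_1)$, and hence at least $f_n(t)$.

Applying this to uniform $p$ and nearly optimal $s$ gives $f_n(0)=0$. This covers the remaining case, in which $j$ is the only maximizer of $p$. Lemma 1 and Jensen's inequality now show that $\mathcal T_n$ is valid.

Finally, $f_n\ge f_\infty$ and $f_n\ge\mathcal T^{\rm comp}$ by definition. Taking greatest convex minorants gives both comparisons. $\square$

*Proof of (b).* Fix $t_0\in(0,1)$. It suffices to show that $\eta=\inf_{t\ge t_0}f_\infty(t)$ is positive, since $\eta\,(t-t_0)_+$ is a convex minorant of $f_\infty$.

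Suppose that $\eta=0$. Then there is a convergent sequence of parameters $(t,\pi,\tau_1,\tau_2)$ with $t\ge t_0$ along which $G_t\to0$ and $Q\to0$. Let $a$ be the limit of $\tau_1$.

If $a=0$, take $\epsilon=1/2$. Eventually,
$$Q\ge t_0[\Phi(\tau_1)-\Phi(1/2)]-B_{1/2}(\tau_1).$$
For unbounded $\Phi$, this tends to infinity by the doubling condition. For bounded $\Phi$, we have $B_{1/2}(\tau_1)\le\Phi(0)-\Phi(\tau_1)\to0$, so the right side has a positive limit. Both cases contradict $Q\to0$.

If $a>0$, the choice $\mu=0$ gives $G_t\ge t_0[\Phi(\tau_2)-\Phi(\tau_1)]$. Hence $\tau_2\to a$ and $a\le1/2$. For the limiting values of $\pi$ and $t$, and all $|\mu|<a$, we obtain
$$\pi[\Phi(a)-\Phi(a-\mu)]+(\pi-t)[\Phi(a)-\Phi(a+\mu)]\le0 .$$
The left side vanishes at $\mu=0$, where its derivative is $t\Phi'(a)\ne0$. This is a contradiction. $\square$

### A.2 Characterization (Theorem 3 and Theorem 2(c))

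A differentiable convex function has a continuous derivative. Here $|\Phi'|$ is non-increasing, $\Pi$ and $\omega$ are non-decreasing, and $\Pi(a)\ge a$.

We first note that
$$\omega(1/4)\le|\Phi'(1/2)|.\tag{3}$$
Indeed, take $a=1/2$, and take $b$ with $|\Phi'(b)|=2|\Phi'(1/2)|$, or $b=0$ if there is no such point. This pair is feasible for $\omega(1/4)$, and $|\Phi'|\le2|\Phi'(1/2)|$ on $(b,a)$.

**Lower bound.** We claim that, for $t\in(0,1]$,
$$f_\infty(t)\ge\tfrac3{16}\,t\,\omega(t/16).\tag{4}$$
Fix $(\pi,\tau_1,\tau_2)\in D_\infty(t)$.

*Case 1: $\Pi(\tau_1)\ge\pi/8$.* Put $a_\nu=\tau_1+\nu$ and $b_\nu=\tau_2-\nu$. For $0\le\nu<\tau_2$, let
$$g(\nu)=\pi[\Phi(\tau_2)-\Phi(a_\nu)]+(\pi-t)[\Phi(\tau_1)-\Phi(b_\nu)]\le G_t .$$
Let $\nu^*$ be the first $\nu\in[0,\tau_2)$ with $\Phi'(a_\nu)/\Phi'(b_\nu)\le1-\frac t{2\pi}$, or $\nu^*=\tau_2$ if there is none. For $\nu<\nu^*$,
$$g'(\nu)=\pi|\Phi'(a_\nu)|-(\pi-t)|\Phi'(b_\nu)|\ge\tfrac t2|\Phi'(b_\nu)|\ge\tfrac t4\,\tfrac d{d\nu}\big[\Phi(b_\nu)-\Phi(a_\nu)\big].$$
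Also $g(0)=t[\Phi(b_0)-\Phi(a_0)]\ge0$. Integrating gives $G_t\ge\frac t4[\Phi(b_{\nu^*})-\Phi(a_{\nu^*})]$. The pair $(a_{\nu^*},b_{\nu^*})$ is feasible for $\omega$ at level $\frac\pi8\cdot\frac t{2\pi}=\frac t{16}$. Hence $G_t\ge\frac t4\omega(t/16)$.

*Case 2: $\Pi(\tau_1)<\pi/8$.* Write $\tau=\tau_1$. Then $\tau<1/8$ and $|\Phi'(\tau)|>8K(\tau)/\pi$. Let $a$ be the first point of $(\tau,1/2]$ with $|\Phi'(a)|=4K(\tau)/\pi$, or $a=1/2$ if there is none. Thus $K(\tau)\le\frac\pi4|\Phi'|$ on $[\tau,a]$.

Choose $\epsilon$ with $\tau+\epsilon(1-\tau)=a$. Since $|\Phi'(u)|\le K(\tau)/u$ for $u\le\tau$,
$$B_\epsilon(\tau)\le K(\tau)\log\frac{1-\tau}{1-a}\le2K(\tau)(a-\tau)\le\frac\pi2[\Phi(\tau)-\Phi(a)].$$
It follows that $Q\ge\frac\pi2[\Phi(\tau)-\Phi(a)]$.

If $|\Phi'(a)|=4K(\tau)/\pi$, then $\Pi(a)\ge\pi/4$ and $\Phi'(a)/\Phi'(\tau)<1/2$. So $\Phi(\tau)-\Phi(a)\ge\omega(\pi/8)$. Otherwise $a=1/2$, and (3) gives $\Phi(\tau)-\Phi(a)\ge\frac38|\Phi'(1/2)|\ge\frac38\omega(1/4)$. As $\pi\ge t$, this completes the proof of (4).

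By (4), the convex function $\frac3{16}\int_0^t\omega(\theta/16)\,d\theta$ lies below $f_\infty$. Therefore $\mathcal T_\infty(t)\ge\frac3{32}t\,\omega(t/32)$, which gives the lower bound of Theorem 3.

**Upper bound.** Let $\mathcal T$ be convex and class-independent. We claim that, for $\theta\in(0,1]$,
$$\mathcal T(\theta/4)\le\tfrac\theta4\,\omega(\theta).\tag{5}$$
Let $(a,b)$ be feasible for $\omega(\theta)$, with $\Phi(b)<\infty$. We construct $p$ and a minimizer $s$ of $C_p$ such that
$$s_1=a=\max_ls_l,\qquad s_2=b,\qquad p_1=\max_lp_l,\qquad p_1-p_2\ge\theta/4 .$$
If $a=1$, take $p=s=(1,0)$.

Suppose that $a<1$. Put $m=1/|\Phi'|$ on $(0,1)$ and $m(0)=0$. Then $m$ is non-decreasing and $m(b)<m(a)$. We have $\inf_{0<u\le a}m(u)/u=1/K(a)\le m(a)/\Pi(a)$. So there is $u\in(0,a]$ with
$$\frac{m(u)}u\le\frac{m(a)}{\Pi(a)}+m(a)-m(b).$$
Let $s$ consist of $a$, $b$, then $\lfloor(1-a-b)/u\rfloor$ copies of $u$, and finally the remaining mass if it is nonzero. Then
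$$Z:=\sum_lm(s_l)\le2m(a)+m(b)+\frac{m(u)}u\le\frac{4m(a)}{\Pi(a)} .$$
Set $p_l=m(s_l)/Z$. Then $p_1$ is maximal and $p_1-p_2=(m(a)-m(b))/Z\ge\theta/4$. By convexity, every $s'\in\Delta$ satisfies
$$C_p(s')-C_p(s)\ge-\frac1Z\sum_{l:\,s_l>0}(s'_l-s_l)\ge0 .$$
So $s$ is a minimizer, as required.

Put $t'=p_1-p_2$. Exchanging the first two coordinates of $s$ increases $C_p$ by $t'[\Phi(b)-\Phi(a)]$. The exchanged vector is a limit of softmax vectors whose unique largest coordinate is the second. These have zero-one regret $t'$, so $\mathcal T(t')\le t'[\Phi(b)-\Phi(a)]$ by continuity of $\Phi$. Since $\mathcal T(t)/t$ is non-decreasing, (5) follows. This proves Theorem 3.

Finally, (4) and (5) give $f_\infty(t)\ge12\,\mathcal T(t/64)$. The right side is convex, so it lies below $\mathcal T_\infty$. This proves Theorem 2(c). $\square$

### A.3 Square-root bounds (Corollary 4)

*Necessity.* If $ct^2$ is class-independent, then (5) gives $\omega(\theta)\ge c\theta/4$. Hence, for $0<b<a\le1/2$,
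$$\Phi(b)-\Phi(a)\ge\tfrac c4\,\Pi(a)\big(1-\Phi'(a)/\Phi'(b)\big).$$
Divide by $a-b$ and let $b\uparrow a$. This gives $\Pi(a)\Phi''(a)/\Phi'(a)^2\le4/c$.

*Sufficiency.* There is a constant $C$ with $\Pi\,\Phi''/\Phi'^2\le C$ on $(0,3/4]$. For $0\le b<a$ with $a+b\le1$, put
$$d=\Phi(b)-\Phi(a),\qquad\theta=\Pi(a)\big(1-\Phi'(a)/\Phi'(b)\big).$$
By (4), it suffices to bound $\theta$ by a constant multiple of $d$. We may assume $d<\infty$.

If $a>3/4$, then $d\ge\Phi(1/4)-\Phi(3/4)>0$, while $\theta\le1$. If $a\le3/4$ and $d\ge K(a)/2$, then $\theta\le\Pi(a)\le2d/|\Phi'(3/4)|$.

It remains to treat $a\le3/4$ and $d<K(a)/2$. For $b\le u\le v\le a$ with $v>0$, convexity gives
$$v|\Phi'(v)|\le u|\Phi'(v)|+\Phi(u)-\Phi(v).$$
If $b=0$, taking $u=0$ would give $K(a)\le d$, so $b>0$. The same inequality gives $K(a)\le K(u)+d$, and hence $K(u)\ge K(a)/2$ on $[b,a]$. This also holds when $K$ is identically infinite.

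Put $J=\Pi\,|\Phi'|=\min\{|\Phi'|,K\}$. Then $J\ge J(a)/2$ on $[b,a]$, and
$$\theta=J(a)\int_b^a\frac{\Phi''(u)}{\Phi'(u)^2}\,du\le C\,J(a)\int_b^a\frac{|\Phi'(u)|}{J(u)}\,du\le2Cd.\qquad\square$$

### A.4 Failure of class independence (Proposition 5)

Let $\varphi(z)=\frac\delta2(1+z)\sin\log(1+z)$ and $\rho(z)=\int_0^ze^{\varphi}$. Then $|\varphi'|\le\delta$, so $|\rho''|\le\delta\rho'$.

With $z=-\log u$, we have $|\Phi'(u)|=e^{z+\varphi(z)}$. This increases with $z$, so $\Phi$ is convex. Since $\limsup_{z\to\infty}\varphi(z)=\infty$, we have $K\equiv\infty$ and $\Pi\equiv1$.

Take $a=e^{-z}\le1/2$ and $b=a/4$. Then
$$\Phi'(a)/\Phi'(b)\le4^{\delta-1}\le\tfrac12,\qquad\Phi(b)-\Phi(a)\le2(\log4)\,e^{\varphi(z)}.$$
Since $\liminf_{z\to\infty}\varphi(z)=-\infty$, we get $\omega(1/2)=0$. The claim follows from (5). $\square$

## B Proofs for concave functions of the cross-entropy

### B.1 Integrating the regret

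The next lemma uses the classical fact that optimal loss vectors are supergradients of the conditional Bayes risk. Related regret bounds through the curvature of that risk appear in Nowak-Vila et al. [2019] and Bao and Takatsu [2024].

**Lemma 8.** *Let $S\subset[0,\infty)^n$ be nonempty, let $L(p)=\inf_{z\in S}\langle p,z\rangle$, and let $\xi\colon(0,1)\to[0,\infty)$ be non-decreasing. Suppose that, for each $p\in\Delta$ with positive entries and each $j\notin I:=\operatorname{argmax}p$, some $z^*\in S$ attains $L(p)$ and satisfies*
$$\frac1{|I|}\sum_{i\in I}(z^*_j-z^*_i)\ge\xi(\max p-p_j).$$
*Then, for all $p\in\Delta$, $z\in S$ and $j\in\operatorname{argmin}z$,*
$$\langle p,z\rangle-L(p)\ge\frac12\int_0^{\max p-p_j}\xi(\theta)\,d\theta .$$

*Proof.* Let $t=\max p-p_j>0$, and assume first that $p$ has positive entries. For a level $\lambda\le\max p$, replace each $p_l$ with $l\ne j$ by $\min\{p_l,\lambda\}$, and give the removed mass to $j$. Let $\theta$ be $\lambda$ minus the new $j$-th coordinate.

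As a function of $\lambda$, $\theta$ is continuous, piecewise linear and strictly increasing. It is negative at $\lambda=p_j$ and equals $t$ at $\lambda=\max p$. We thus obtain a piecewise linear path $p^\theta$, $\theta\in[0,t]$, in the relative interior of $\Delta$. It satisfies $p^t=p$ and $\max p^\theta-p^\theta_j=\theta$. For all but finitely many $\theta$,
$$\frac{dp^\theta}{d\theta}=\frac1{k+1}\sum_{i\in I}(e_i-e_j),\qquad I=\operatorname{argmax}p^\theta,\quad k=|I| .$$

The function $R(\theta)=\langle p^\theta,z\rangle-L(p^\theta)$ is non-negative. It is Lipschitz because $L$ is finite and concave. Fix $\theta\in(0,t)$ at which $R$ is differentiable and the formula above holds, and take $z^*$ for $(p^\theta,j)$. Then $R(\theta')\ge\langle p^{\theta'},z-z^*\rangle$ for all $\theta'$, with equality at $\theta$. Hence
$$R'(\theta)=\frac1{k+1}\sum_{i\in I}\big[(z_i-z_j)+(z^*_j-z^*_i)\big]\ge\frac k{k+1}\,\xi(\theta)\ge\frac{\xi(\theta)}2 .$$
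Integrating proves the claim.

For general $p$, let $\bar p$ be uniform and apply the result to $(1-\epsilon)p+\epsilon\bar p$. The regret is convex in $p$, so
$$(1-\epsilon)[\langle p,z\rangle-L(p)]+\epsilon[\langle\bar p,z\rangle-L(\bar p)]\ge\frac12\int_0^{(1-\epsilon)t}\xi .$$
Let $\epsilon\to0$. $\square$

### B.2 The universal bound (Theorem 6)

The function $(1+c)\log(1+c)-c\log c$ increases from $0$ and exceeds $\log2$ at $c=1/2$. So $c_0$ is well defined and $c_0<1/2$. Put $\psi(u)=-\log(1-u)$ and $u^*=1/(1+c_0)$. The function $2u(1-u)^{c_0}$ attains its maximum, equal to $1$, at $u^*$. Therefore
$$\log(2u)\le c_0\psi(u)\ \text{ on }(0,1),\qquad\log(2u^*)=c_0\psi(u^*),\qquad\psi(u^*)>1.\tag{6}$$

We apply Lemma 8 to the set of finite vectors $(\Phi(s_l))_l$ with $s\in\Delta$. By continuity, $L(p)$ is the best-in-class conditional error. Fix $p$ with positive entries and $j\notin I$. Write $\pi=\max p$, $\theta=\pi-p_j$ and $k=|I|$.

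By lower semicontinuity, $C_p$ has a minimizer $s\in\Delta$, and its loss vector is finite. After rearranging, we may assume that $p_l>p_{l'}$ implies $s_l\ge s_{l'}$.

**Step 1. Every such minimizer satisfies**
$$\frac1k\sum_{i\in I}(s_i-s_j)\ge\theta.\tag{7}$$
If $s$ is a vertex of $\Delta$, the left side equals $1/k\ge\pi\ge\theta$.

Otherwise we use a majorize–minimize step [Hunter and Lange, 2004]. Let $w_l$ be the right derivative of $\rho$ at $-\log s_l$, with $w_l=0$ if $s_l=0$. Thus $w_l$ is a non-decreasing function of $s_l$. By concavity,
$$\Phi(u)\le\Phi(s_l)-w_l\log(u/s_l)\qquad\text{whenever }u,s_l>0.\tag{8}$$
If $w_l=0$, then $\Phi(s_l)=\sup\Phi$.

The number $Z=\sum_lp_lw_l$ is positive. Otherwise every $\Phi(s_l)$ would equal $\sup\Phi$, and a vertex would be strictly better because $\kappa>0$. Put $q_l=p_lw_l/Z$. The preceding inequalities give
$$C_p(q)\le C_p(s)-Z\,\mathrm{KL}(q\|s).$$
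So $q=s$, that is, $p_lw_l=Zs_l$ for all $l$.

Let $\bar w$ be the mean of $w_i$ over $I$. Then $w_l\le\bar w$ for $l\notin I$, and hence $Z\le\bar w$. The left side of (7) equals $(\pi\bar w-p_jw_j)/Z\ge\theta\bar w/Z\ge\theta$.

**Step 2. For $i\in I$, with $a=s_i$ and $b=s_j$,**
$$\Phi(b)-\Phi(a)\ge c_0\kappa\,(a-b).\tag{9}$$
We may assume $a>b$. Since $b\le1/2$, concavity of $\rho$ and (6) give
$$\Phi(b)-\Phi(u^*)\ge\Phi(1/2)-\Phi(u^*)\ge\kappa\log(2u^*)=c_0\kappa\,\psi(u^*).\tag{10}$$
If $a\ge u^*$, this proves (9), because $\psi(u^*)>1$.

Suppose that $a<u^*$. Then $s$ is not a vertex. For $u\in[0,1)$, replace $s_i$ by $u$ and multiply the other coordinates by $(1-u)/(1-a)$. Optimality, (8) and the identity $\sum_{l\ne i}p_lw_l=Z(1-a)$ give
$$0\le\pi[\Phi(u)-\Phi(a)]+Z(1-a)[\psi(u)-\psi(a)].$$
Taking $u=b$ and $u=u^*$, we obtain
$$\frac{\Phi(b)-\Phi(a)}{\psi(a)-\psi(b)}\ \ge\ \frac{Z(1-a)}\pi\ \ge\ \frac{\Phi(a)-\Phi(u^*)}{\psi(u^*)-\psi(a)} .$$
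The first quotient is therefore at least $\frac{\Phi(b)-\Phi(u^*)}{\psi(u^*)-\psi(b)}$, which is a weighted mean of the two outer quotients. By (10), this mean is at least $c_0\kappa$. Since $\psi(a)-\psi(b)\ge a-b$, (9) follows.

*Proof of (a).* By (7) and (9), Lemma 8 applies with $\xi(\theta)=c_0\kappa\theta$. The predicted label has the smallest loss, so Lemma 1 and Jensen's inequality complete the proof. $\square$

*Proof of (b).* Fix $c>c_0$. Let $\eta=c/n$ and $\rho(z)=\min\{z,\log2\}+\eta z$, so that $\kappa=1+\eta$. If all entries of $p$ lie in $(0,1/2]$, then
$$C_p(s)-C_p(p)=\eta\,\mathrm{KL}(p\|s)-\sum_lp_l\max\{\log(2s_l),0\}.$$
At most one coordinate $u=s_l$ exceeds $1/2$. For it, $\psi(u)\ge\log2$. Let $H$ be the binary entropy. Merging the other labels gives
$$\mathrm{KL}(p\|s)\ge(1-p_l)\psi(u)-H(p_l)\ge\Big(1-p_l-\frac{H(p_l)}{\log2}\Big)\psi(u).$$
By (6), $s=p$ is therefore a minimizer provided that
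$$\eta\Big(1-p_l-\frac{H(p_l)}{\log2}\Big)>c_0\,p_l\qquad\text{for all }l.$$
For large $n$, this holds at the uniform vector $\bar p$. It then holds at $p=\bar p+\frac t2(e_1-e_2)$ for small $t$.

Take softmax vectors that tend to $\bar p$ and predict label $2$. Their zero-one regret is $t$. Their surrogate regret tends to $\eta\,\mathrm{KL}(p\|\bar p)$, which is $(c/4+o(1))t^2$ as $t\to0$. So any constant $c_1$ that can replace $c_0$ in (a) satisfies $c_1(1+\eta)\le c$. As $c>c_0$ was arbitrary, $c_1\le c_0$. $\square$

*Proof of (c).* By convexity, averaging the coordinates of $s$ over $I$ gives another minimizer, still ordered as $p$. Let $a$ be their common value and let $b=s_j$. Then $a+b\le1$, and $a-b\ge\theta$ by (7). Hence $b\le\frac{1-\theta}2$, and
$$\Phi(b)-\Phi(a)\ge\Phi(b)-\Phi(b+\theta)\ge\Phi\big(\tfrac{1-\theta}2\big)-\Phi\big(\tfrac{1+\theta}2\big).$$
Apply Lemma 8 with the right side as $\xi(\theta)$, and then Jensen's inequality. $\square$

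## C Extension to bounded hypothesis sets (Theorem 7)

Let $r'=r/(r-1)$ and $\gamma=1/(r-1)$, so that $\alpha-1=\max\{1,\gamma/2\}$. The constant in the theorem is non-decreasing in $\Lambda$. It therefore suffices to prove the pointwise bound for a ball of arbitrary radius, which we again call $\Lambda$.

Let $h$ be a score vector in the ball, with softmax $s$, and put $v=p-s$. The conditional error is convex in $h$, with gradient $-v$. So $h$ is optimal if and only if it maximizes $\langle v,\cdot\rangle$ over the ball. By the equality case of Hölder's inequality, this means that $v=0$ or
$$h_l=\Lambda\operatorname{sgn}(v_l)\big(|v_l|/\|v\|_{r'}\big)^\gamma\qquad\text{for all }l.\tag{11}$$

**The bound.** Let $h$ be optimal. In both cases, $v_l$ is a non-decreasing function of $h_l$, and $p_l=s_l+v_l$ is a strictly increasing one. So $h$, $s$ and $v$ are constant and maximal on $I=\operatorname{argmax}p$.

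Assume $1\in I$ and let $j\notin I$. Put
$$\theta=p_1-p_j,\qquad d=h_1-h_j,\qquad \delta=v_1-v_j .$$
The losses of labels $j$ and $1$ differ by $d$. We claim that
$$d\ge\min\{1,\ \Lambda(8r)^{1-\alpha}\}\,\theta^{\alpha-1}.\tag{12}$$
Given (12), Lemma 8 and Jensen's inequality prove the bound.

Inequality (12) is clear if $d\ge\theta$, so assume $d<\theta$. Since $s_1-s_j\le\tanh(d/2)\le d/2$, we have $\delta>\theta/2$. In particular, $v\ne0$.

*Case $r\ge2$.* Inverting (11) gives $v_l=\|v\|_{r'}\operatorname{sgn}(h_l)(|h_l|/\Lambda)^{r-1}$. Since $\|v\|_{r'}\le2$ and $|h_l|\le\Lambda$, we get $\delta\le2(r-1)d/\Lambda$. Hence $d\ge\Lambda\theta/(4r)$, which implies (12).

*Case $r<2$.* We first show that $\|v\|_2^2\le2v_1$. Suppose that $v$ has $k$ positive coordinates, with sum $\sigma\le\min\{1,kv_1\}$. Their squares sum to at most $v_1\sigma\le v_1$. If $v_l<0$, then $s_l$ is smaller than the softmax value of each of those $k$ labels, so $|v_l|\le s_l\le1/k$. The negative coordinates sum to $-\sigma$, so their squares sum to at most $\sigma/k\le v_1$.

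Let $\mu=\max\{v_1,|v_j|\}\in[\delta/2,1]$. Since $r'>2$, we have $\|v\|_{r'}\le\|v\|_2\le\sqrt{2\mu}$. Since $\gamma>1$, considering the two signs of $v_j$ separately gives
$$v_1^\gamma-\operatorname{sgn}(v_j)|v_j|^\gamma\ge\mu^{\gamma-1}\delta/2 .$$
Therefore (11) yields
$$d\ge\Lambda\,2^{-\gamma/2}\mu^{\gamma/2-1}\,\frac\delta2\ge\Lambda\Big(\frac\delta4\Big)^{\alpha-1}.$$
The last step uses $\mu\le1$ if $\gamma\le2$, and $\mu\ge\delta/2$ if $\gamma>2$. As $\delta>\theta/2$, (12) follows.

**Optimality of the exponent.** Take $n=2$ and $p=(\frac{1+t}2,\frac{1-t}2)$, with scores that tend to zero and predict label $2$. The zero-one regret is $t$, and the limiting surrogate regret is at most $\log2-H(\frac{1+t}2)=O(t^2)$. This excludes exponents below $2$.

Now let $r<3/2$ and $n\ge4$. Put $\eta=e^{-2\Lambda}/n^2$ and
$$v=\eta\,\big(2,\,0,\,1,\dots,1,\,-(n-1)\big)\in\mathbb R^n,$$
whose coordinates sum to zero. Define $h$ by (11), and let $s$ be its softmax. Each $s_l$ is at least $e^{-2\Lambda}/n$, so $p=s+v$ is a probability vector. By (11), $h$ is optimal for $p$.

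The first coordinate is the unique maximum of both $h$ and $p$. Moreover, $h_2=0$ and $h_1\le\Lambda\big(\frac2{n-1}\big)^\gamma$. The gap $t=p_1-p_2$ lies in $[2\eta,\,2\eta+h_1/2]$, so it tends to zero as $n\to\infty$.

Exchange the first two scores. The resulting vector lies in the ball and has zero-one regret $t$. Its surrogate regret is
$$t\,h_1=O(t\,n^{-\gamma})=O(t^{1+\gamma/2})=O(t^\alpha),$$
with constants depending only on $r$ and $\Lambda$. This excludes every exponent below $\alpha$. $\square$
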